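# Nonlocal Conservation Laws with Finite Mass and Arbitrary Monotone Velocities: A Singular Limit Estimate Uniform in Time and in the Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study look-ahead nonlocal conservation laws whose initial datum, velocity, and kernel are controls. The datum is nonnegative, bounded, and of finite mass, and the kernel is any nonincreasing probability density. The velocity is bounded, measurable in time, and nonincreasing in the density, and it may be discontinuous. We show that weak solutions exist, are unique, and depend continuously on the controls. Our main result is that the masses $N_\gamma$ and $N$ ahead of a point, in the nonlocal and the local model, satisfy
$$\big|\sqrt{N_\gamma(t,x)}-\sqrt{N(t,x)}\big|^2\le \|q_0\|_{L^\infty}\int_0^\infty z\gamma(z)\,dz .$$
The bound depends on neither the time nor the velocity, and it is optimal up to an absolute factor. For $BV$ data and convex kernels, it yields an equally uniform $L^2$ estimate for the nonlocal term. It also gives a rate for the optimal values of tracking problems with uniformly $BV$ data and targets, provided that one admissible kernel is convex. For bounded kernels, we identify the controls for which looking ahead gains the most.

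**Key words.** nonlocal conservation laws, optimal control, singular limit, discontinuous velocity, uniform-in-time estimates

**MSC codes.** 35L65, 49J20, 35B25

## 1. Introduction

In the nonlocal conservation law
$$\partial_t q+\partial_x\big(qV(t,W)\big)=0,\qquad W(t,x)=\int_0^\infty\gamma(z)\,q(t,x+z)\,dz,\qquad q(0,\cdot)=q_0,\tag{1.1}$$
drivers choose their speed according to an average of the density ahead. Well-posedness is classical if $\gamma$ is bounded and nonincreasing and $V=V(w)$ is Lipschitz and nonincreasing [1, 6, 10]. The *singular limit problem* concerns the kernels $\gamma_\eta:=\eta^{-1}\gamma(\cdot/\eta)$. It asks whether the solutions approach, as $\eta\to0$, the entropy solution of
$$\partial_t q+\partial_x\big(qV(t,q)\big)=0,\qquad q(0,\cdot)=q_0.\tag{1.2}$$

Convergence was shown for the exponential kernel in [2, 3]. For convex kernels with finite first moment, Colombo, Crippa, Marconi, and Spinolo [6] bounded the $L^1$ error of $W$ by $C(\gamma,V)(\eta+\sqrt{\eta t})|q_0|_{TV}$. Coclite, De Nitti, and Huang [4] treated rough data and many nonconvex kernels. The work closest to ours in method is that of Keimer and Pflug [12]. They pass to primitives and use Hamilton–Jacobi theory to prove weak\* convergence for all bounded monotone kernels, with a rate on bounded time intervals for convex or concave fluxes. All of these results assume a Lipschitz velocity. The discontinuities admitted in [11] are in $x$, not in $W$.

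Building on [8], Keimer, Pflug, and Rodestock [13] regard $q_0$, $V$, and $\gamma$ as controls. They obtain optimizers when $V$ ranges over a ball of $W^{1,\infty}$, and they prove convergence of optimizers for a fixed convex kernel and $TV$-bounded data. They justify the Lipschitz constraint by the well-posedness of (1.1), and they list the $TV$ bound and the speed of convergence as open problems.

Once $V$ is a control, the natural question is how far apart it can drive the two models. The error bounds above deteriorate with the time and with the Lipschitz constant of $V$. We show that, for finite mass, neither quantity matters. Let $N_\gamma(t,x)$ and $N(t,x)$ denote the mass in $(x,\infty)$ for (1.1) and (1.2). We call these the *counts*. For every nonnegative $q_0\in L^1\cap L^\infty$, every nonincreasing probability density $\gamma$, and every bounded measurable $V$ that is nonincreasing in the density,
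$$\boxed{\ \big|\sqrt{N_\gamma(t,x)}-\sqrt{N(t,x)}\big|\le\Big(\|q_0\|_{L^\infty}\int_0^\infty z\gamma(z)\,dz\Big)^{1/2}\quad\text{for all }t\ge0,\ x\in\mathbb R.\ }\tag{1.3}$$
Thus, after $n$ vehicles have passed a point, the two models disagree by at most $2\sqrt{an}+a$ vehicles. Here $a$ is the number of vehicles that fit into the mean look-ahead distance.

In Section 2, we prove that (1.1) is well-posed in this generality, without an entropy condition. Optimizers therefore exist without a Lipschitz constraint. In Section 3, we prove (1.3). For non-Lipschitz $V$, the solution of (1.2) is defined there as a limit of entropy solutions, and we show that it does not depend on the approximation. We then derive $L^2$ estimates for $BV$ data and convex kernels, and we pass to the limit in tracking problems. In Section 4, we show that (1.3) is sharp up to a factor of at most $8$, and we find the extremal controls for bounded kernels.

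The comparison principle for primitives appears, for Lipschitz velocities, in [12]. Doubling of variables goes back to [14, 7], and multiplying a subsolution by a factor below one is a standard device [9]. The usual doubling argument estimates the difference between two values of $V$, which costs a Lipschitz constant per unit time. Our new ingredient is a penalty, built from a renewal equation for $\gamma$, that *orders* the two averages at a maximum point. Only the monotonicity of $V$ is then needed. The price is finite mass, which [6, 12] do not require.

## 2. Well-posedness of optimal control without regularity of the velocity

**Assumption 2.1 ($\mathcal Q$, $\mathcal V$, and $\Gamma$).** We fix $q_{\max},M>0$ and use the following sets.

- (a) $\mathcal Q:=\{q_0\in L^\infty(\mathbb R):0\le q_0\le q_{\max},\ \|q_0\|_{L^1}\le M\}$.
- (b) $\mathcal V$ consists of the bounded Borel functions $V:\mathbb R_{>0}\times\mathbb R\to\mathbb R$ that are nonincreasing in the second variable.
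- (c) $\Gamma$ consists of the nonincreasing $\gamma:\mathbb R_{>0}\to\mathbb R_{\ge0}$ with $\|\gamma\|_{L^1}=1$.

The sets $\mathcal Q$ and $\mathcal V$ carry the weak\* topology of $L^\infty$, and $\Gamma$ carries the topology of $L^1$. We call $V\in\mathcal V$ *regular* if, on each interval of a locally finite partition of the time axis, it is independent of $t$ and Lipschitz in $w$.

**Definition 2.2 (weak solution).** A weak solution of (1.1) is a nonnegative, locally bounded, weak\* continuous map $q:[0,\infty)\to L^\infty(\mathbb R)$ with $q(0)=q_0$ such that, for some measurable $v$,
$$\partial_tq+\partial_x(qv)=0\ \text{ in }\mathcal D',\qquad V(t,W+)\le v\le V(t,W-)\ \text{ a.e.}$$
Here $V(t,w\pm)$ are the one-sided limits in $w$. For continuous $V$, this is the usual notion.

**Definition 2.3 (the nonlocal optimal control problem).** Let $\mathcal A\subseteq\mathcal Q\times\mathcal V$ and $\Gamma_{\rm ad}\subseteq\Gamma$ be nonempty and compact. The problem is to minimize a functional $J(q,W,q_0,V,\gamma)$ over $\mathcal A\times\Gamma_{\rm ad}$, where $q$ is a weak solution of (1.1).

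**Remark 2.4 (on the admissible sets).**

- The sets $\mathcal Q$ and $\{V\in\mathcal V:0\le V\le v_{\max}\}$ are compact, as is the subset of time-independent velocities in the latter. Box constraints and monotonicity therefore suffice.
- Every $V\in\mathcal V$ is a limit of regular velocities with the same bound: mollify in $w$ and average over short time intervals. Every $\gamma\in\Gamma$ is a limit of bounded kernels, namely of the normalized shifts $\gamma(\cdot+1/k)$.
- Since $\gamma>0$ near $0$, we have $q=0$ a.e. on $\{W=0\}$. The values of $V$ for $w\le0$ are thus irrelevant.

Besides Kruzhkov's theory, we use the following facts from [6, Proposition 2.1, Corollary 2.2, Theorems 1.1 and 1.3] and [10].

**Theorem 2.5 (known results for Lipschitz velocities).** *Let $V=V(w)$ be Lipschitz and nonincreasing, let $\gamma\in\Gamma$ be bounded, and let $q_0\in\mathcal Q$.*

1. *There is a weak solution with $0\le q\le q_{\max}$. Its nonlocal term is Lipschitz, and $q$ is transported by the flow of $V(W)$.*
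2. *If $\gamma$ is convex and $q_0\in BV$, then $|W(t)|_{TV}\le|W(0)|_{TV}$ for a.e. $t$. Moreover, the solutions for $\gamma_\eta$ converge weak\* in $L^\infty(\mathbb R_{>0}\times\mathbb R)$ to the entropy solution of (1.2) as $\eta\to0$.*

Let $q$ be any weak solution and put $\bar v:=\sup|V|$. Testing with cutoffs that move inward at speed $\bar v$ shows that $\|q(t)\|_{L^1}\le\|q_0\|_{L^1}$. We may therefore integrate the equation over $(x,\infty)$. It follows that mass is conserved and that the count $N(t,x):=\int_x^\infty q(t,y)\,dy$ is Lipschitz on bounded time intervals, with
$$\partial_xN=-q,\qquad\partial_tN=qv,\qquad N(0,x+\bar vt)\le N(t,x)\le N(0,x-\bar vt).\tag{2.1}$$
Let $\nu:=-\gamma'$, a nonnegative measure on $\mathbb R_{>0}$ with $\int z\,\nu(dz)=1$. By Fubini's theorem,
$$W(t,x)=\int\big(N(t,x)-N(t,x+z)\big)\,\nu(dz).\tag{2.2}$$
In particular, $W$ is continuous.

A *subsolution* for $(V,\tilde\gamma)$ is a bounded function $\tilde N\ge0$, Lipschitz on bounded time intervals, with the following properties:

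- $\tilde q:=-\partial_x\tilde N\ge0$;
- $\tilde N(t,x)\to0$ as $x\to\infty$, locally uniformly in $t$;
- $\partial_t\tilde N\le\tilde q\,V(t,\tilde W-)$ a.e., where $\tilde W$ is the average of $\tilde q$ with kernel $\tilde\gamma$.

The count of a weak solution is a subsolution.

**Lemma 2.6 (ordered averages).** *Let $\tilde N$ be a subsolution for $(V,\tilde\gamma)$, and let $N$ be the count of a weak solution for $(V,\gamma)$. Suppose that $t_0>0$ and $\tilde W(t_0,y_0)>W(t_0,x_0)$. Then there is a function $\xi$ such that, for all $t<t_0$ close to $t_0$,*
$$\tilde N(t,y_0+\xi(t))\ge\tilde N(t_0,y_0),\qquad N(t,x_0+\xi(t))\le N(t_0,x_0).$$

*Proof.* Choose $w$ strictly between the two averages, and set $\xi(t):=\int_{t_0}^tV(s,w)\,ds$. Near $(t_0,y_0)$ we have $\tilde W>w$, and hence
$$\partial_t\tilde N+V(t,w)\,\partial_x\tilde N\le\tilde q\,\big(V(t,\tilde W-)-V(t,w)\big)\le0\quad\text{a.e.}$$
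The shear $(t,y)\mapsto(t,y+\xi(t))$ is bi-Lipschitz. Therefore $t\mapsto\tilde N(t,y+\xi(t))$ is nonincreasing near $t_0$ for a.e. $y$ near $y_0$, and for $y=y_0$ by continuity.

Near $(t_0,x_0)$ we have $W<w$, so $v\ge V(t,w)$. The same argument shows that $t\mapsto N(t,x_0+\xi(t))$ is nondecreasing. ∎

**Lemma 2.7 (comparison).** *Let $N$ be the count of a weak solution and $\tilde N$ a subsolution, both for $(V,\gamma)$. If $\tilde N\le\|q_0\|_{L^1}$ and $\tilde N(0,\cdot)\le N(0,\cdot)$, then $\tilde N\le N$.*

*Proof.* Otherwise, there are $\lambda\in(0,1)$ and $\delta,T>0$ such that $\Phi:=\lambda\tilde N-N-\delta t$ has a positive supremum on $[0,T]\times\mathbb R$. Uniformly in $t\le T$, we have $\tilde N\to0$ as $x\to\infty$ and $N\to\|q_0\|_{L^1}$ as $x\to-\infty$. The maximizers therefore form a nonempty compact set.

Take a maximizer $(t_0,x_0)$ with $x_0$ largest. Then $t_0>0$, and for all $z>0$,
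$$\lambda\big(\tilde N(t_0,x_0)-\tilde N(t_0,x_0+z)\big)>N(t_0,x_0)-N(t_0,x_0+z).$$
By (2.2), $\tilde W(t_0,x_0)>W(t_0,x_0)$. Lemma 2.6 now gives $\Phi(t,x_0+\xi(t))>\Phi(t_0,x_0)$ for some $t<t_0$, which is a contradiction. ∎

**Theorem 2.8 (existence, uniqueness, and stability).** *For every $(q_0,V,\gamma)\in\mathcal Q\times\mathcal V\times\Gamma$, problem (1.1) has exactly one weak solution, and $q(t)\in\mathcal Q$ for all $t$. If $(q_{0,k},V_k,\gamma_k)\to(q_0,V,\gamma)$, then $q_k(t)\overset*\rightharpoonup q(t)$ for every $t$, and $W_k\to W$ locally uniformly.*

*Proof.* Uniqueness follows from Lemma 2.7. For regular $V$ and bounded $\gamma$, we obtain a solution by concatenating those of Theorem 2.5. In view of Remark 2.4 and uniqueness, existence and stability both follow from this claim: if the controls converge and $q_k$ are weak solutions with values in $\mathcal Q$, then a subsequence converges as stated to a weak solution for the limiting controls.

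The $V_k$ are uniformly bounded, so the counts $N_k$ are bounded and equi-Lipschitz. A subsequence converges locally uniformly to some $N_\infty$. Put $q:=-\partial_xN_\infty$ and $j:=\partial_tN_\infty$. Then $\partial_tq+\partial_xj=0$, $q_kv_k\overset*\rightharpoonup j$, and $q_k(t)\overset*\rightharpoonup q(t)$ for every $t$. Replacing $\gamma_k$ by $\gamma$ changes $W_k$ by at most $q_{\max}\|\gamma_k-\gamma\|_{L^1}$. Hence (2.2) and dominated convergence give $W_k\to W$ locally uniformly.

It remains to identify $j$. For rational $a<b$, let $c_k(t)$ and $c(t)$ be the means of $V_k(t,\cdot)$ and $V(t,\cdot)$ over $(a,b)$. Then $c_k\overset*\rightharpoonup c$, and for every test function $\varphi$,
$$\iint\varphi\,q_kc_k\,dx\,dt=\int c_k(t)\int N_k\,\partial_x\varphi\,dx\,dt\ \longrightarrow\ \iint\varphi\,qc\,dx\,dt .$$
On each compact subset of $\{W<a\}$, we have $v_k\ge c_k$ a.e. for large $k$. Thus $j\ge qc$ a.e. on $\{W<a\}$. Letting $a$ and $b$ decrease to $W(t,x)$ gives $j\ge qV(t,W+)$ a.e. Symmetrically, $j\le qV(t,W-)$ a.e. Hence $j=qv$ with an admissible $v$. ∎

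**Theorem 2.9 (existence of a minimizer).** *If $J$ is sequentially lower semicontinuous with respect to the convergences in Theorem 2.8, then the problem in Definition 2.3 has a solution.*

*Proof.* A minimizing sequence has a convergent subsequence, and Theorem 2.8 applies to it. ∎

## 3. Singular limit, uniformly in the controls

From now on, $q_\gamma$, $W_\gamma$, and $N_\gamma$ refer to (1.1), while $q$ and $N$ are reserved for (1.2). We measure the reach of a kernel by
$$\mu(\gamma):=\int_0^\infty\omega(z)\gamma(z)\,dz,\qquad\omega(z):=\min\{q_{\max}z^+,M\}.$$
Thus $\mu(\gamma)\le M$ and $\mu(\gamma)\le q_{\max}\int z\gamma(z)\,dz$. Moreover, $\mu(\gamma_k)\to0$ exactly when $\gamma_k$ tends to the Dirac distribution. An interval of length $z$ contains at most the mass $\omega(z)$.

The central step compares two nonlocal solutions.

**Theorem 3.1 (two kernels).** *Let $(q_0,V)\in\mathcal Q\times\mathcal V$ and $\gamma,\tilde\gamma\in\Gamma$. Then, on $[0,\infty)\times\mathbb R$,*
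$$\big|\sqrt{N_{\tilde\gamma}}-\sqrt{N_\gamma}\big|\le\sqrt{\mu(\gamma)}+\sqrt{\mu(\tilde\gamma)}.$$

*Proof.* Write $\mu:=\mu(\gamma)$ and $\tilde\mu:=\mu(\tilde\gamma)$. We prove that, for all $\alpha,\beta\in(0,1)$,
$$N_{\tilde\gamma}\le\frac{N_\gamma}{\alpha\beta}+\frac{\alpha\mu}{1-\alpha}+\frac{\tilde\mu}{1-\beta}.\tag{3.1}$$
The right-hand side is at most $\frac1\beta\big(\frac{N_\gamma}\alpha+\frac\mu{1-\alpha}\big)+\frac{\tilde\mu}{1-\beta}$. Applying
$$\inf_{0<\theta<1}\Big(\frac A\theta+\frac B{1-\theta}\Big)=\big(\sqrt A+\sqrt B\big)^2$$
twice then gives $\sqrt{N_{\tilde\gamma}}\le\sqrt{N_\gamma}+\sqrt\mu+\sqrt{\tilde\mu}$. The theorem follows by symmetry.

Define $\varepsilon$ by $q_{\max}\varepsilon=\tilde\mu/(1-\beta)$. If $q_{\max}\varepsilon>M$, then (3.1) is trivial. We therefore assume that $q_{\max}\varepsilon\le M$.

*Step 1: the penalty.* Take independent random variables as follows: $Z,Z_1,Z_2,\dots$ have density $\gamma$; $Y_0$ is exponential with mean $\varepsilon$; and $\mathbb P(G=k)=(1-\alpha)\alpha^k$ for $k\ge0$. Set
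$$Y:=Y_0+Z_1+\dots+Z_G,\qquad\phi(s):=\mathbb E\,\omega(s+Y).$$
The function $\phi$ is nondecreasing, Lipschitz, and $C^1$, with $\phi\ge\omega$ and $\phi(+\infty)=M$. Since $\omega$ is subadditive on $\mathbb R_{\ge0}$,
$$\phi(0)\le q_{\max}\varepsilon+\mu\,\mathbb EG=\frac{\tilde\mu}{1-\beta}+\frac{\alpha\mu}{1-\alpha}.\tag{3.2}$$

The law of $Y$ is $(1-\alpha)$ times the law of $Y_0$ plus $\alpha$ times the law of $Y+Z$. Because $\omega'\ge0$, this gives
$$\alpha\int_0^\infty\gamma(z)\,\phi'(s+z)\,dz\le\phi'(s).\tag{3.3}$$

Integrating out $Y_0$, we find
$$e^{-s/\varepsilon}\phi'(s)=\frac1\varepsilon\int_s^\infty e^{-r/\varepsilon}\,\mathbb E\,\omega'(r+Z_1+\dots+Z_G)\,dr,$$
which is nonincreasing in $s$. Hence $\phi'(s-z)\ge e^{-z/\varepsilon}\phi'(s)$ for $z>0$. Also, $e^{-z/\varepsilon}\ge1-\min\{z/\varepsilon,1\}\ge1-\omega(z)/(q_{\max}\varepsilon)$. By the choice of $\varepsilon$,
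$$\int_0^\infty\tilde\gamma(z)\,\phi'(s-z)\,dz\ge\beta\,\phi'(s).\tag{3.4}$$

*Step 2: doubling of variables.* Let $\lambda:=\alpha\beta$ and $\delta,T>0$. On $[0,T]\times\mathbb R^2$, define
$$\Phi(t,x,y):=\lambda N_{\tilde\gamma}(t,y)-N_\gamma(t,x)-\lambda\phi(x-y)-\delta t .$$
At $t=0$ both counts equal the same function $N_0$. Since $N_0(y)-N_0(x)\le\omega(x-y)\le\phi(x-y)$, we have $\Phi(0,\cdot,\cdot)\le0$.

Suppose that $\sup\Phi>0$, and let $0<\kappa<\sup\Phi$. On $\{\Phi\ge\kappa\}$,
$$N_{\tilde\gamma}(t,y)\ge\kappa,\qquad\phi(x-y)\le M-\kappa,\qquad N_\gamma(t,x)\le\|q_0\|_{L^1}-\kappa .$$
By (2.1) and $\phi(+\infty)=M$, these inequalities bound $y$ and $x-y$ from above and $x$ from below. The set $\{\Phi\ge\kappa\}$ is therefore compact.

Choose a maximizer $(t_0,x_0,y_0)$ with $y_0$ largest, and put $s:=x_0-y_0$. Then $t_0>0$. Replacing $x_0$ by $x_0+z$, or $y_0$ by $y_0+z$, gives for all $z>0$
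$$\begin{aligned}N_\gamma(t_0,x_0)-N_\gamma(t_0,x_0+z)&\le\lambda\big(\phi(s+z)-\phi(s)\big),\\ N_{\tilde\gamma}(t_0,y_0)-N_{\tilde\gamma}(t_0,y_0+z)&>\phi(s)-\phi(s-z).\end{aligned}$$
We integrate these against $-\gamma'$ and $-\tilde\gamma'$, respectively. By (2.2), (3.3), and (3.4),
$$W_\gamma(t_0,x_0)\le\lambda\int_0^\infty\gamma(z)\phi'(s+z)\,dz\le\beta\phi'(s)\le\int_0^\infty\tilde\gamma(z)\phi'(s-z)\,dz<W_{\tilde\gamma}(t_0,y_0).$$

Lemma 2.6 applies. It shifts $x_0$ and $y_0$ by the same amount, so the penalty does not change. Thus
$$\Phi\big(t,x_0+\xi(t),y_0+\xi(t)\big)\ge\Phi(t_0,x_0,y_0)+\delta(t_0-t)$$
for some $t<t_0$, which is a contradiction.

Hence $\Phi\le0$ for all $\delta,T>0$. Setting $x=y$, letting $\delta\to0$, and using (3.2) proves (3.1). ∎

For regular $V$, the entropy solution of (1.2) is defined by concatenation in time.

**Theorem 3.2 (singular limit).** *There is exactly one map $(q_0,V)\mapsto q[q_0,V]$ on $\mathcal Q\times\mathcal V$ with the following two properties:*

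- *for regular $V$, it gives the entropy solution of (1.2);*
- *for every $t$, the map $(q_0,V)\mapsto q[q_0,V](t)\in\mathcal Q$ is sequentially continuous.*

*For all $(q_0,V,\gamma)\in\mathcal Q\times\mathcal V\times\Gamma$, all $t\ge0$, and all $x\in\mathbb R$, its count $N$ satisfies*
$$\big|\sqrt{N_\gamma(t,x)}-\sqrt{N(t,x)}\big|\le\sqrt{\mu(\gamma)},\qquad\text{and hence}\qquad|N_\gamma-N|\le2\sqrt{M\mu(\gamma)}.\tag{3.5}$$

*Proof.* By Theorem 3.1, $N_{\tilde\gamma}$ converges to some $N$ as $\mu(\tilde\gamma)\to0$, uniformly in $(t,x,q_0,V)$. The limit satisfies (3.5). It is the count of $q:=-\partial_xN$, and $q(t)\in\mathcal Q$.

For $\varphi\in C_c^1(\mathbb R)$, the quantity $\int\varphi\,q(t)\,dx=\int\varphi'N(t)\,dx$ is the uniform limit of $\int\varphi\,q_{\tilde\gamma}(t)\,dx$. By Theorem 2.8, it is sequentially continuous in $(q_0,V)$. It is also continuous in $t$.

Let $V=V(w)$ be Lipschitz. For $q_0\in BV$, Theorem 2.5 with the exponential kernel identifies $q$ as the entropy solution. Continuity in $q_0$ and Kruzhkov's $L^1$ contraction extend this to all of $\mathcal Q$.

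Now let $V$ be regular, with first switching time $t_1$. The nonlocal solution restarts from $q_{\tilde\gamma}(t_1)$, which converges in $\mathcal Q$ to $q(t_1)$. By (3.5) and the continuity just shown, $q$ continues as the entropy solution with datum $q(t_1)$. Induction over the switching times gives the first property.

The map is unique because every $V$ is a limit of regular velocities. ∎

We call $q[q_0,V]$ the *local solution*. Choosing $q_{\max}=\|q_0\|_{L^\infty}$ in (3.5) gives (1.3). Note that (3.5) gives uniform convergence even for kernels without a first moment.

By lower semicontinuity, the local solution inherits the $L^1$ contraction and the bound $|q(t)|_{TV}\le|q_0|_{TV}$. Furthermore, $\int_x^\infty W_\gamma\,dy=\int\gamma(z)N_\gamma(t,x+z)\,dz$ differs from $N_\gamma(t,x)$ by at most $\mu(\gamma)\le\sqrt{M\mu(\gamma)}$. An integration by parts therefore yields
$$\Big|\int_{\mathbb R}g\,\big(W_\gamma(t)-q(t)\big)\,dx\Big|\le3\sqrt{M\mu(\gamma)}\;|g|_{TV}\qquad\text{for all }g\text{ of bounded variation}.\tag{3.6}$$

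**Theorem 3.3 ($L^2$ estimates).** *Let $q_0\in\mathcal Q\cap BV$, and let $\gamma\in\Gamma$ be convex. For all $V\in\mathcal V$ and $t\ge0$,*
$$\|W_\gamma(t)-q(t)\|_{L^2}^2\le6\sqrt{M\mu(\gamma)}\;|q_0|_{TV}.\tag{3.7}$$
*If $\gamma$ is also bounded and has a finite first moment, then there is a constant $C_\gamma$, depending only on $\gamma$, such that*
$$\|q_{\gamma_\eta}(t)-W_{\gamma_\eta}(t)\|_{L^2}^2\le C_\gamma\,\eta\,q_{\max}|q_0|_{TV}\qquad\text{for all }\eta>0.\tag{3.8}$$

*Proof.* First let $\gamma$ be bounded and let $V=V(w)$ be Lipschitz. The bound $|W_\gamma(t)|_{TV}\le|W_\gamma(0)|_{TV}$ of Theorem 2.5 holds for every $t$, by continuity of $W_\gamma$. It extends to every datum in $\mathcal Q$ by Theorem 2.8, since mollifying the datum does not increase $|W_\gamma(0)|_{TV}$. We can thus iterate it for regular $V$.

The approximations in Remark 2.4 preserve convexity. Hence $|W_\gamma(t)|_{TV}\le|q_0|_{TV}$ for all $V\in\mathcal V$ and all convex $\gamma\in\Gamma$. Taking $g=W_\gamma(t)-q(t)$ in (3.6) gives (3.7).

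For (3.8), we invert the convolution. This is a known device; see [3] for the exponential kernel. Let $\hat\gamma(\zeta):=\int\gamma(z)e^{iz\zeta}dz$, so that
$$i\zeta\hat\gamma(\zeta)=\int(e^{iz\zeta}-1)\,\nu(dz).$$
The measure $\nu$ is finite and absolutely continuous. Therefore $|\zeta\hat\gamma(\zeta)|$ is positive for $\zeta\ne0$ and tends to $\gamma(0+)$ at infinity. Near $\zeta=0$, the finite first moment gives $1-\hat\gamma(\zeta)=O(|\zeta|)$. Hence $|1-\hat\gamma(\zeta)|\le C|\zeta\hat\gamma(\zeta)|$ on $\mathbb R$.

By Plancherel's theorem, the left-hand side of (3.8) is at most
$$C^2\eta^2\|\partial_xW_{\gamma_\eta}(t)\|_{L^2}^2\le C^2\eta^2\|\partial_xW_{\gamma_\eta}(t)\|_{L^\infty}|q_0|_{TV}.$$
Finally, (2.2) gives $|\partial_xW_{\gamma_\eta}|\le\gamma(0+)q_{\max}/\eta$. ∎

We now turn to tracking problems. The kernel remains a control in the limit process.

**Definition 3.4 (nonlocal and local tracking problems).** Let $\mathcal A$ and $\Gamma_{\rm ad}$ be as in Definition 2.3, and let $R:\mathcal A\to\mathbb R$ be lower semicontinuous. Let $\sigma$ be a Borel probability measure on $[0,\infty)$, let $\|\cdot\|_\sigma$ be the norm of $L^2(\sigma\otimes dx)$, and let $q_d$ belong to this space. We minimize
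$$J_\eta(q_0,V,\gamma):=\|W_{\gamma_\eta}-q_d\|_\sigma^2+R(q_0,V)\qquad\text{and}\qquad J_0(q_0,V):=\|q-q_d\|_\sigma^2+R(q_0,V)$$
over $\mathcal A\times\Gamma_{\rm ad}$ and over $\mathcal A$, respectively. We put $\mu_\eta:=\sup_{\gamma\in\Gamma_{\rm ad}}\mu(\gamma_\eta)$.

The choice of $\sigma$ covers terminal, distributed, and discounted infinite-horizon tracking. By compactness of $\Gamma_{\rm ad}$, we have $\mu_\eta\to0$. If the first moments are bounded on $\Gamma_{\rm ad}$, then $\mu_\eta=O(\eta)$.

**Theorem 3.5 (singular limit of the optimal control problem).** *Both problems in Definition 3.4 have minimizers. Assume that $\Gamma_{\rm ad}$ contains a convex kernel, and let $(q_0^\eta,V^\eta,\gamma^\eta)$ minimize $J_\eta$.*

1. *Suppose that $J_0$ has a minimizing sequence with $BV$ initial data. Then $\min J_\eta\to\min J_0$, and every accumulation point of $(q_0^\eta,V^\eta)$ as $\eta\to0$ minimizes $J_0$. Along the corresponding subsequence, the optimal nonlocal terms converge to the optimal local state in $\|\cdot\|_\sigma$.*
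2. *Suppose that $|q_0|_{TV}\le B$ on $\mathcal A$ and that $|q_d(t)|_{TV}\le B$ for $\sigma$-a.e. $t$. Then*
$$|\min J_\eta-\min J_0|\le18B\sqrt{M\mu_\eta},\qquad J_0(q_0^\eta,V^\eta)-\min J_0\le30B\sqrt{M\mu_\eta}.$$

*Proof.* At every time, all states have squared $L^2$ norm at most $q_{\max}M$. Hence weak\* convergence at every time implies weak convergence in $L^2(\sigma\otimes dx)$. Existence of minimizers now follows from Theorems 2.8 and 3.2.

*Item 1.* Let $(q_0^\eta,V^\eta)\to(q_0^*,V^*)$ along a subsequence. By (3.6) and Theorem 3.2, the optimal nonlocal terms converge weakly to $q[q_0^*,V^*]$. Thus $J_0(q_0^*,V^*)\le\liminf\min J_\eta$ along this subsequence.

Testing $J_\eta$ with $BV$ data and the convex kernel, and using (3.7), gives $\limsup\min J_\eta\le\min J_0$. This proves the first two assertions.

Both summands of $J_\eta$ are lower semicontinuous along the subsequence, and their sum converges to $J_0(q_0^*,V^*)$. So each summand converges. Convergence of the norms upgrades the weak convergence to strong convergence.

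*Item 2.* For any admissible controls,
$$J_\eta-J_0=\|W_{\gamma_\eta}-q\|_\sigma^2+2\iint(q-q_d)(W_{\gamma_\eta}-q)\,dx\,d\sigma .$$
By (3.6), the last term is at most $12B\sqrt{M\mu_\eta}$ in modulus. The first term is nonnegative, and for the convex kernel it is at most $6B\sqrt{M\mu_\eta}$. Therefore
$$\min J_0\le J_0(q_0^\eta,V^\eta)\le\min J_\eta+12B\sqrt{M\mu_\eta}\le\min J_0+30B\sqrt{M\mu_\eta},$$
and both estimates follow. ∎

**Remark 3.6 (no $TV$ constraint).** The hypothesis of item 1 holds if $\mathcal A=\mathcal Q\times\mathcal V_{\rm ad}$ and $R$ depends only on $V$. Indeed, one can mollify $q_0$ and use the $L^1$ contraction. In this case, the constraints on $q_0$ and $V$ may consist only of box constraints, the mass bound, and monotonicity.

## 4. Examples and extremal controls

We first consider a jam that is released at a traffic light, with drivers who keep a constant time gap up to a maximal speed $K\ge1/q_{\max}$:
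$$q_0^\sharp:=q_{\max}\chi_{[-M/q_{\max},0]},\qquad V_K(w):=\frac1{\max\{w,1/K\}}.$$
The local flux is $\min\{Kq,1\}$. The local flow through $x=0$ equals $1$ until the rear shock, of speed $1/q_{\max}$, arrives at time $M$. Thus
$$N(t,0)=t\qquad\text{for }t\le M.\tag{4.1}$$
We write $N^K_\gamma$ for the nonlocal count with these controls.

**Lemma 4.1 (barriers).** *Let $S$ be Lipschitz with $S(0,x)=-\min\{q_{\max}x,x/K\}$. Assume that $\rho:=-\partial_xS$ takes values in $[1/K,q_{\max}]$. Assume also that $\partial_tS\le\rho/W[\rho]$ a.e., where $W[\rho]$ is the average of $\rho$ with kernel $\gamma$. Then $N^K_\gamma\ge\min\{M,S^+\}$.*

*Proof.* The function $\tilde N:=\min\{M,S^+\}$ has the same initial values as $N_\gamma^K$. Its density $\tilde q$ is at most $\rho$, so $V_K(\tilde W)\ge1/W[\rho]$. Where $0<S<M$, we have $\tilde q=\rho$ and $\partial_t\tilde N=\partial_tS\le\tilde qV_K(\tilde W)$. Elsewhere, $\partial_t\tilde N$ and $\tilde q$ vanish a.e. Hence $\tilde N$ is a subsolution, and Lemma 2.7 applies. ∎

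### 4.1. Sharpness

**Theorem 4.2 (lower bound).** *Let $q_{\max}=1$ and $K=2$, and let $\gamma\in\Gamma$ have first moment $m_1<\infty$. For every $t\in(0,M)$,*
$$\liminf_{\eta\to0}\frac{\sqrt{N^K_{\gamma_\eta}(t,0)}-\sqrt{N(t,0)}}{\sqrt{\eta m_1}}\ge\frac18 .$$
*Hence the right-hand side of (1.3) cannot be multiplied by a constant smaller than $1/8$.*

*Proof.* Let $Z$ have density $\gamma_\eta$, and define $\ell(t)$ by
$$t=\int_0^{\ell(t)}\frac{r\,dr}{\mathbb E\min\{2Z,r\}}.$$
Then $\ell(0)=0$ and $\ell'=\mathbb E\min\{2Z/\ell,1\}\le1$. Substituting $r=\eta r'$ shows that $\ell(t)\sim2\sqrt{\eta m_1t}$ as $\eta\to0$.

Let $H(\zeta):=(1+\zeta^2)/2$ for $|\zeta|\le1$ and $H(\zeta):=|\zeta|$ otherwise. With $\zeta=x/\ell(t)$, put
$$S(t,x):=t-\tfrac34x+\tfrac14\ell(t)H(\zeta).$$
Then $\rho=\frac34-\frac14H'(\zeta)\in[\frac12,1]$ is nonincreasing in $x$. So $W[\rho]\le\rho\le1$, and
$$\frac\rho{W[\rho]}\ge1+\rho-W[\rho],\qquad\partial_tS=1+\tfrac18\ell'\,(1-\zeta^2)^+ .$$
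For $|\zeta|\ge1$, the condition of Lemma 4.1 follows at once. For $|\zeta|<1$, set $p:=(1-\zeta^2)/2$, so that $p\le\min\{1-\zeta,\frac12\}$. Then
$$\rho-W[\rho]=\tfrac14\,\mathbb E\min\{Z/\ell,1-\zeta\}\ge\tfrac p4\,\mathbb E\min\{2Z/\ell,1\}=\tfrac18\ell'\,(1-\zeta^2).$$
Lemma 4.1 gives $N^K_{\gamma_\eta}(t,0)\ge\min\{M,t+\ell(t)/8\}$, and the claim follows from (4.1). ∎

### 4.2. The largest gain from looking ahead

The example above is extremal in an exact sense. The next theorem solves a control problem over all initial data and all time-dependent velocities.

**Theorem 4.3 (extremal controls).** *Let $\gamma\in\Gamma$ be bounded and let $0<n\le M$. Then*
$$\sup\big\{N_\gamma(t,x):(q_0,V)\in\mathcal Q\times\mathcal V,\ t\ge0,\ x\in\mathbb R,\ N(t,x)<n\big\}=\sup_{K}N^K_\gamma(n,0).$$

*Proof.* The inequality "$\ge$" follows from (4.1) by letting $t\uparrow n$.

For the converse, we first simplify the controls. By Theorems 2.8 and 3.2 and the tail bound in (2.1), both counts converge pointwise if $q_0$ is approximated in $L^1$ and $V$ is approximated in $\mathcal V$. In view of Remark 2.4, we may therefore assume the following for some $K$:

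- $V$ is regular, and $V(t,\cdot)$ is constant on $(-\infty,1/K]$;
- $q_0\ge1/K$ on a compact interval, and $q_0=0$ outside it.

Let $M_0:=\|q_0\|_{L^1}$. For $m\in[0,M_0]$, let $X(t,m)$ be the characteristic of (1.1) that has mass $m$ ahead of it. It is continuous and strictly decreasing in $m$, and
$$\partial_tX=V(t,w),\qquad w(t,m):=\int_0^m\gamma\big(X(t,r)-X(t,m)\big)\,dr .$$
Define $\tilde X$ and $\tilde w$ in the same way for the kernel $\tilde\gamma:=h^{-1}\chi_{(0,h)}$. Define $X^K$ and $w^K$ for the controls $(q_0^\sharp,V_K,\gamma)$. The speed $c:=\partial_tX^K=V_K(w^K)$ is at least $1/q_{\max}$, and it is Lipschitz in time, uniformly in $m$.

Fix $\theta>1$. We claim that, for all sufficiently small $h$,
$$X(t,m)\le\tilde X(t,m')+X^K(\theta m',m)\qquad\text{for all }t\ge0\text{ and }m,m'\in[0,M_0].\tag{4.2}$$

Lemma 4.1 applies to $S(\tau,x)=\tau-\min\{q_{\max}x,x/K\}$, because its density $\rho$ is nonincreasing. It yields
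$$N^K_\gamma(n,0)\ge n,\qquad X^K(\tau,m)\ge\max\{(\tau-m)/q_{\max},\,K(\tau-m)\}.$$
Since $1/K\le q_0\le q_{\max}$ on the support, this proves (4.2) at $t=0$.

Suppose that (4.2) fails. Then, for some $\delta,T>0$, the function
$$X(t,m)-\tilde X(t,m')-X^K(\theta m',m)-\delta t$$
attains a positive maximum on $[0,T]\times[0,M_0]^2$, at a point $(t,m,m')$ with $t>0$. Put $\tau:=\theta m'$.

Varying $m$ gives $X(t,r)-X(t,m)\le X^K(\tau,r)-X^K(\tau,m)$ for $r<m$. Since $\gamma$ is nonincreasing, $w(t,m)\ge w^K(\tau,m)$.

Varying $m'$ gives, for $r<m'$,
$$\tilde X(t,r)-\tilde X(t,m')\ge\int_{\theta r}^{\tau}c(s,m)\,ds .$$
If the left-hand side is less than $h$, then $\tau-\theta r\le hq_{\max}$. For small $h$, independently of the point, we then have $c(s,m)\ge c(\tau,m)/\theta$ on $[\theta r,\tau]$. Hence $m'-r\le h/c(\tau,m)$. Consequently,
$$\tilde w(t,m')\le\frac1{c(\tau,m)}=\max\{w^K(\tau,m),1/K\}\le\max\{w(t,m),1/K\}.$$
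The left time derivative of the maximized function is therefore at most $-\delta$, which is impossible at a maximum with $t>0$. This proves (4.2).

Now let $N(t,x)<n$. By (3.5), we can choose $\theta>1$ and then $h$ so that (4.2) holds and $m':=N_{\tilde\gamma}(t,x)$ satisfies $\theta m'<n$. Put $m:=N_\gamma(t,x)$.

If $m=0$ or $m'=M_0$, then $m\le n\le N_\gamma^K(n,0)$. Otherwise, $X(t,m)\ge x\ge\tilde X(t,m')$. Then (4.2) gives $X^K(n,m)\ge X^K(\theta m',m)\ge0$, that is, $m\le N^K_\gamma(n,0)$. ∎

### 4.3. Two restrictions that cannot be dropped

Let $q_{\max}=1$, $\gamma=\chi_{(0,1)}$, and $V=\chi_{\{w<1/2\}}$. As in the total variation blow-up of [5], the following examples alternate between jam and vacuum.

**Example 4.4 (platoons).** Take $q_0=\chi_{[-M,0]}$, $d=M/k$ with $k\in\mathbb N$, and $\eta=2d$. Cut the jam into the blocks $[-(j+1)d,-jd]$ for $0\le j<k$. Let block $j$ rest until time $jd$ and then move at speed $1$.

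A moving block either leads or follows its predecessor at distance $d$, so $W\le\frac12$ on it. A resting block is less than $d$ behind its predecessor, so $W\ge\frac12$ on it. This motion is therefore the weak solution.

For $t\ge M$, the density takes only the values $0$ and $1$. Its weak\* limit as $k\to\infty$ is $q(t)=\frac12\chi_{[t-2M,t]}$. Hence $\|q_{\gamma_\eta}(t)-q(t)\|_{L^2}^2\ge M/2$ for every $k$. The strong convergence of the densities given by Theorem 3.3 thus fails if convexity of $\gamma$ is simply omitted.

**Example 4.5 (infinite mass).** Let $q_0$ be $1$-periodic, with $q_0=1$ on $(0,\frac12)$ and $q_0=0$ on $(\frac12,1)$. For every $c\in[0,1]$, the function $q_0(x-ct)$ has $W\equiv\frac12$, and so it is a weak solution. Uniqueness in Theorem 2.8 thus fails without finite mass.

## 5. Open problems

The best constant in (1.3) lies in $[\frac18,1]$. For bounded kernels, Theorem 4.3 reduces one of the two inequalities to the discharge of a single jam, but we have not determined the constant.

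Example 4.4 rules out uniform strong convergence of the density for the constant kernel. It does not rule out uniform strong convergence of the nonlocal term. We do not know whether (3.7) holds, with some constant, for every $\gamma\in\Gamma$.

Finally, Theorem 3.5 gives a rate for the optimal values and for the local suboptimality of the nonlocal optimizers. A rate for the distance between optimizers would require a growth condition on $J_0$, which we have not studied.
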